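\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NE}{N_{NE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\df}{\operatorname{def}}

\title{NASH EQUILIBRIA IN TWO-CHOICE ANTI-COORDINATION GAMES PLAYED ON REGULAR GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of pure Nash Equilibria (NE) when $N$ players occupy an arbitrary $d$-regular graph and every edge carries the same symmetric two-choice anti-coordination game, with generic payoffs. S\'anchez Mu\~noz and Mc Gettrick found that on the circular ladder this number grows like $\varphi^{N/2}$, where $\varphi$ is the golden ratio. We prove that it is exponential in $N$ on every regular graph of degree $1\le d\le4$. In every degree it is at most $\binom{d+1}{\lfloor (d+1)/2\rfloor}^{N/(d+1)}$, and this is attained, for suitable payoffs, by disjoint cliques and by no other graph. Moreover, disjoint cliques have the largest growth rate for each generic choice of payoffs if and only if $d\le4$. In higher degrees they still do whenever the two best-response thresholds are within a factor $7/4$ of each other.
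\end{abstract}

\bigbreak
\emph{Keywords}: graphical game; regular graph; Nash Equilibrium; locally maximal cut; maximal independent set
\bigbreak
Subject Classification: 91A43, 05C35, 05C69.

\section{Introduction}

In a graphical game [\citet{KLS}] the players are the vertices of a graph and interact only with their neighbours. \citet{SM} counted the pure NE of a generic two-choice anti-coordination game on the ladder and on the circular ladder with $2n$ players, and obtained the growth law $C\varphi^n$. They asked what happens in degree 4, and on regular graphs of arbitrary degree.

These equilibria are the strict local optima of a quadratic function on the discrete cube. \citet{Spink} showed that such a function of $N$ variables has at most $\binom{N}{\lfloor N/2\rfloor}$ strict local maxima. If each variable interacts with at most $d$ others, \citet{Hastings} proved the bound $2^{N(1-\kappa\log_2(\lambda d)/d)}$, with constants $0<\kappa<1/2$ and $\lambda>0$. He also observed that disjoint cliques give $2^{N(1-(\log_2 d)/(2d)-O(1/d))}$. For the most unbalanced payoffs the NE are the maximal independent sets. There are at most $3^{N/3}$ of these [\citet{MM}], and \citet{IK} found the best exponent for $d$-regular graphs as $d\to\infty$. For the related count of all dominating sets, cliques are extremal among regular graphs [\citet{CR}].

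Here we replace the circular ladder by an arbitrary regular graph. We show that exponential growth holds on all cubic and all 4-regular graphs, for all generic payoffs. We also find the largest possible growth rate in every degree, together with the graphs that attain it. This closes the gap between Hastings's bound and his example when the graph is regular and all edges carry the same game; his bound also covers unequal weights, which ours does not. To our knowledge, the sharp upper bounds are new for every $d\ge3$.

\section{Definition of the game}\label{sec:def}

Let $G$ be a simple $d$-regular graph with $N$ vertices, where $d\ge1$. Each player chooses $a$ or $b$ and receives the average of the payoffs in table \ref{tab:pay} against their $d$ neighbours. Following \citet{SM}, we put $x=r-p$ and $y=q-s$, and anti-coordination means $x,y>0$. We write $\NE(G)$ for the number of pure NE.

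\begin{table}[h]
\centering
\caption{Payoffs of the row player and the column player on one edge.}\label{tab:pay}
\begin{tabular}{|c|cc|}
\hline
 & $a$ & $b$\\ \hline
$a$ & $(p,p)$ & $(q,r)$\\
$b$ & $(r,q)$ & $(s,s)$\\ \hline
\end{tabular}
\end{table}

If $i$ neighbours play $a$, the advantage of $a$ over $b$ is $((d-i)y-ix)/d$. We call the payoffs \emph{generic} if this never vanishes, that is, if $dy/(x+y)$ is not an integer. Define
\[
k=\Big\lceil\frac{dy}{x+y}\Big\rceil,\qquad \ell=d+1-k,\qquad D=d+1 .
\]
The \emph{thresholds} $k$ and $\ell$ lie in $\{1,\dots,d\}$, and a profile is a NE exactly when
\begin{itemize}
\item every $a$-player has at least $\ell$ neighbours playing $b$, and
\item every $b$-player has at least $k$ neighbours playing $a$.
\end{itemize}
For $k=1$ this says that the $a$-players form a maximal independent set, and for $k=\ell$ it describes the locally maximal cuts. When $d=3$, these are the regimes $y<x/2$ and $x/2<y<2x$, respectively. On the clique $K_{d+1}$ the NE are the $\binom{d+1}{k}$ profiles with exactly $k$ players choosing $a$. The number of NE is multiplicative over components.

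\begin{theorem}\label{thm:up}
Let $G$ be $d$-regular with $N$ vertices, and let the payoffs be generic.
\begin{enumerate}
\item[(i)] We have
\[
\NE(G)\le\binom{d+1}{\lfloor (d+1)/2\rfloor}^{N/(d+1)},
\]
with equality if and only if $G$ is a disjoint union of copies of $K_{d+1}$ and $|k-\ell|\le1$.
\item[(ii)] If $d\le4$, or if $4/7\le k/\ell\le7/4$, then
\begin{equation}\label{eq:sharp}
\NE(G)\le\binom{d+1}{k}^{N/(d+1)},
\end{equation}
with equality if and only if $G$ is a disjoint union of copies of $K_{d+1}$.
\item[(iii)] For every $d\ge5$, some $d$-regular graph violates \eqref{eq:sharp} when $k=1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:low}
Let $G$ be $d$-regular with $N$ vertices, and let the payoffs be generic.
\begin{enumerate}
\item[(i)] If $k\in\{1,d\}$, then $\NE(G)\ge2^{N/(2d)}$, and disjoint copies of $K_{d,d}$ attain this.
\item[(ii)] If $d=3$ and $k=2$, then $\NE(G)\ge e^{3N/400}$.
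\item[(iii)] If $d=4$ and $k\in\{2,3\}$, then $\NE(G)\ge e^{N/10^7}$.
\end{enumerate}
For $d\le4$ these cases cover all generic payoffs.
\end{theorem}

Exchanging the names of the strategies exchanges $k$ and $\ell$, so in the proofs we assume $k\le\ell$.

\section{Case when $\ell\le 7k/4$}\label{sec:bal}

\subsection{Upper bound}

We try to guess a NE one player at a time, in a random order. Random orders are used in this way by \citet{Rad} for Br\'egman's theorem and by \citet{PPZ} for isolated satisfying assignments.

A \emph{guessing rule} is a function $\gamma(i,j)\in[0,1]$. Given an order $\pi$ of the players, we visit them in that order. A player whose earlier neighbours include $i$ with strategy $a$ and $j$ with strategy $b$ receives $a$ with probability $\gamma(i,j)$, and $b$ otherwise. The probability $P_\pi(\sigma)$ of producing a profile $\sigma$ is a product with one factor per player. We call minus the logarithm of this factor the \emph{cost} of the player.

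Fix $\sigma$ and let $\pi$ be uniformly random. The expected cost of a player depends only on their strategy and on the number $c$ of their neighbours with the opposite strategy. Denote it by $A(c)$ for an $a$-player and by $B(c)$ for a $b$-player.

\begin{lemma}\label{lem:guess}
For any thresholds $k,\ell$, suppose that a guessing rule and real numbers $C,\lambda$ satisfy
\[
A(c)\le C+\lambda c\quad(\ell\le c\le d),\qquad B(c)\le C-\lambda c\quad(k\le c\le d).
\]
Then $\NE(G)\le e^{CN}$. If equality holds, then $P_\pi$ is the uniform distribution on the NE for every $\pi$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a NE. The sum of $c$ over the $a$-players equals its sum over the $b$-players, since both count the edges between the two groups. Hence $\E_\pi\ln P_\pi(\sigma)\ge-CN$, and Jensen's inequality gives $\E_\pi P_\pi(\sigma)\ge e^{-CN}$. Summing over the NE gives $1\ge\NE(G)e^{-CN}$. Equality forces equality in Jensen's inequality, so $P_\pi(\sigma)=e^{-CN}$ for every NE $\sigma$ and every $\pi$.
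\end{proof}

Now let $k\le\ell\le7k/4$. We choose the rule that samples the NE of a clique uniformly:
\[
\gamma(i,j)=\frac{(k-i)_+}{(k-i)_++(\ell-j)_+},
\]
where $t_+=\max(t,0)$. The denominator is positive because $i+j\le d$.

Consider a $b$-player with $c\ge k$. Let $J$ be the set of their $b$-neighbours, so that $|J|=d-c\le\ell-1$. Let $T$ be the set of their earlier neighbours, and put $m=|T|$. The cost is $\psi_m(|J\cap T|)$, where
\[
\psi_m(j)=\max\Big\{0,\ \ln\frac{D-m}{\ell-j}\Big\}.
\]
This function is non-decreasing and convex on $0\le j\le\ell-1$. Thus, for fixed $T$, adding a neighbour to $J$ cannot lower the cost, and the increase is no smaller if another neighbour has been added first. Averaging over $T$ shows that $B$ is non-increasing and convex on $k\le c\le d$. By symmetry, $A$ is non-increasing on $\ell\le c\le d$.

Put $g(t)=(\ln t!)/t$ and $h(t)=\ln t-g(t)$. The number $D-m$ is uniform on $\{1,\dots,D\}$. If $c=k$, then $\ell-j$ is uniform on $\{1,\dots,\ell\}$ and never exceeds $D-m$. The same holds for an $a$-player with the thresholds exchanged, so
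\[
B(k)=g(D)-g(\ell),\qquad A(\ell)=g(D)-g(k).
\]
If $c=d$, then $j=0$, so
\[
B(d)=\frac1D\sum_{t=\ell+1}^{D}\ln\frac t\ell=B(k)-\frac kD\,h(\ell).
\]

Take
\[
C=\frac1D\ln\binom Dk=g(D)-\frac{kg(k)+\ell g(\ell)}{D},\qquad \lambda=\frac{g(\ell)-g(k)}D\ge0 .
\]
Then $A(\ell)=C+\lambda\ell$ and $B(k)=C-\lambda k$. The condition on $A$ in Lemma \ref{lem:guess} follows by monotonicity. By convexity, the condition on $B$ only needs to be checked at $c=d$, where it reads
\begin{equation}\label{eq:cond}
(\ell-1)\big(g(\ell)-g(k)\big)\le k\,h(\ell).
\end{equation}

From the definitions, $g(t+1)-g(t)=h(t+1)/t$. Also $t\,h(t)=\sum_{j=1}^{t-1}j\ln(1+1/j)$. So $h(t)$ is the mean of the first $t$ terms of the increasing sequence $0,\ \ln2,\ 2\ln\frac32,\dots$, and $h$ is non-negative and increasing. For $k\le t<\ell$ we have $\ell-1\le2t$, whence
\[
\frac{\ell-1}{t}\le\frac{\ell}{t+1/2}\le\ell\ln\frac{t+1}{t}.
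\]
Summing over $t$, the left side of \eqref{eq:cond} is at most $h(\ell)\,\ell\ln(\ell/k)$. Since $\frac74\ln\frac74<1$, inequality \eqref{eq:cond} holds, and Lemma \ref{lem:guess} gives \eqref{eq:sharp}.

Suppose that $G$ is not a disjoint union of cliques. Then some player $v$ has two non-adjacent neighbours $u,w$. If $\pi$ begins with $u,w$, their strategies are independent under $P_\pi$. If $\pi$ begins with $v,u,w$, they are conditionally independent given the strategy of $v$. Each is then $a$ with probability $(k-1)/d$ or $k/d$, according as $v$ plays $a$ or $b$, so they are strictly positively correlated. Hence $P_\pi$ depends on $\pi$, and \eqref{eq:sharp} is strict. This proves parts (i) and (ii) of Theorem \ref{thm:up} when $\ell\le7k/4$.

\subsection{Lower bound in degrees 3 and 4}

Here $k=2$. We identify $a$ with $+1$ and $b$ with $-1$. For a profile $\sigma$, let $S$ be the set of $a$-players, $e(S)$ the number of edges inside $S$, and $U$ the number of edges whose ends play alike. Define the potential
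\begin{equation}\label{eq:W}
W(\sigma)=2e(S)-3|S|=U+(d-3)|S|-\frac{dN}2 .
\end{equation}
Every profitable switch by one player lowers $W$ by at least 1. Fix a minimiser $\sigma^*$ of $W$; it is a NE. Every profile of low potential is close to a NE, so a widely spread family of such profiles forces many NE.

\begin{lemma}\label{lem:cover}
Let $X$ be a random profile with $\E W(X)\le W(\sigma^*)+\Delta$. Suppose that $\E e^{\theta\langle X,\sigma\rangle}\le e^{K\theta^2/2}$ for every profile $\sigma$ and every $\theta>0$. Then, for every $\theta>0$,
\[
\ln\NE(G)\ge\theta(N-2\Delta)-K\theta^2/2 .
\]
\end{lemma}

\begin{proof}
Starting from $X$, profitable switches lead to a NE $Y$ in at most $W(X)-W(\sigma^*)$ steps. Hence $\E\langle X,Y\rangle\ge N-2\Delta$. By Jensen's inequality,
\[
e^{\theta(N-2\Delta)}\le\E e^{\theta\langle X,Y\rangle}\le\sum_{\sigma\text{ a NE}}\E e^{\theta\langle X,\sigma\rangle}\le\NE(G)\,e^{K\theta^2/2}.\qedhere
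\]
\end{proof}

In both degrees we take $X_v=\tau_v\sigma^*_v$, for suitable random signs $\tau_v$.

\paragraph{Degree 3.}
A standard tree argument splits the players into connected blocks of sizes $n_1,\dots,n_t$ between 4 and 10. In each component, root a spanning tree at a leaf, so that every vertex has at most two children. Repeatedly cut off a minimal subtree of descendants with at least 4 vertices; it has at most 7. When at most 3 vertices remain, attach them to the last block.

Let $\tau$ be constant on each block, with independent uniform signs on different blocks. Since $\cosh u\le e^{u^2/2}$, we may take $K=\sum n_i^2$. An edge inside a block contributes equally to $U$ in $X$ and in $\sigma^*$. At most $3N/2-(N-t)$ edges join different blocks, and each contributes with probability $1/2$. By \eqref{eq:W} we may take $\Delta=N/4+t/2$. Lemma \ref{lem:cover} with $\theta=1/20$ gives
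\[
\ln\NE(G)\ge\sum_{i=1}^t\Big(\frac{n_i}{40}-\frac1{20}-\frac{n_i^2}{800}\Big)
=\frac{3N}{400}+\sum_{i=1}^t\frac{(n_i-4)(10-n_i)}{800}\ge\frac{3N}{400}.
\]
This is Theorem \ref{thm:low}(ii).

\paragraph{Degree 4.}
We use the signs of a locally averaged Gaussian field, as \citet{CGHV} and \citet{Lyons} do on trees and graphs of large girth. Put $(\rho_0,\rho_1,\rho_2,\rho_3)=(8,6,3,1)$. From a vertex $v$ there are $1,4,12,36$ non-backtracking walks of lengths $0,1,2,3$. Give each walk of length $j$ the weight $\rho_j^2/352$; these weights sum to 1. Let $\mu_v(u)$ be the total weight of the walks from $v$ that end at $u$.

Let $vw$ be an edge and $j\le2$. There are $3^j$ of our walks of length $j$ from $w$ that do not begin with a step to $v$. Pair each with the walk from $v$ obtained by prefixing the step $vw$, and do the same with $v$ and $w$ exchanged. No walk is used twice, and paired walks have the same endpoint. The Cauchy--Schwarz inequality at each endpoint gives
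\[
\sum_u\sqrt{\mu_v(u)\mu_w(u)}\ge\frac{2(\rho_0\rho_1+3\rho_1\rho_2+9\rho_2\rho_3)}{352}=\frac{129}{176}>\cos(0.24\pi).
\]
Let $\tau_v$ be the sign of $\sum_u\sqrt{\mu_v(u)}\,Z_u$, where the $Z_u$ are independent standard Gaussians. Centred jointly Gaussian variables with correlation $\rho$ have opposite signs with probability $(\arccos\rho)/\pi$. So $\Pr(\tau_v\ne\tau_w)\le0.24$ on every edge.

Let $M$ be the number of edges whose ends differ in $\sigma^*$. Every player meets at least two of them, so $M\ge N$. Moreover $\sigma^*$ has at least $M/4$ players choosing $a$, while $X$ has $N/2$ on average. By \eqref{eq:W},
\[
\E W(X)-W(\sigma^*)\le0.24M+\frac N2-\frac M4\le\frac N2-\frac N{100}=:\Delta .
\]

Each vertex has at most 1456 others within distance 6. So the players split into $\chi=1457$ classes, within each of which the $\tau_v$ are independent uniform signs. H\"older's inequality over the classes gives $\E e^{\theta\langle X,\sigma\rangle}\le(\cosh\chi\theta)^{N/\chi}$, so we may take $K=\chi N$. Lemma \ref{lem:cover} with $\theta=1/(50\chi)$ gives $\ln\NE(G)\ge N/(5000\chi)>N/10^7$. This is Theorem \ref{thm:low}(iii).

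\section{Case when $\ell>7k/4$}\label{sec:unbal}

We write $\mis(G)$ for the number of maximal independent sets, which is 1 for the graph with no vertices. Open and closed neighbourhoods are denoted by $\Gamma(\cdot)$ and $\Gamma[\cdot]$.

\subsection{Upper bound in degree at most 4}\label{sec:mis}

Here $k=1$ and $2\le d\le4$, so $\NE(G)=\mis(G)$. For $d=2$ we use the theorem of \citet{MM}: $\mis(G)\le3^{N/3}$, with equality only for disjoint triangles. For $d=3,4$ we use induction over all graphs of maximum degree at most 4. We branch on a neighbourhood, as in \citet{Wood}, and weight the vertices by their degrees, as in the measure-and-conquer method [\citet{FGK}].

For a set $R$ of vertices, put $\df(R)=\sum_{v\in R}(4-\deg v)$. Given $z$, define
\[
w_z(G)=5^{|V(G)|/5}\,z^{-\df(V(G))/2},\qquad \xi=5^{-1/5}z^{-2}.
\]
There are $4|R|-\df(R)-2e(R)$ edges leaving $R$, so
\begin{equation}\label{eq:f}
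f(R):=\frac{w_z(G-R)}{w_z(G)}=\xi^{|R|}\,z^{\,e(R)+\df(R)} .
\end{equation}
We use two values of $z$:
\[
z_0=5^{1/5}3^{-1/3}=0.95665\ldots\ \ (\xi=0.79195\ldots),\qquad
z_1=(25/32)^{1/5}=0.95182\ldots\ \ (\xi=4/5).
\]
In both cases, adding to $R$ a vertex with a neighbour in $R$ multiplies $f(R)$ by at most $\xi z$.

If $R\supseteq\Gamma[T]$ and $I$ is a maximal independent set with $I\cap R=T$, then $I\setminus T$ is a maximal independent set of $G-R$. Under the induction hypothesis $\mis(G-R)\le w_z(G-R)$, there are therefore at most $f(R)w_z(G)$ such sets $I$. It suffices to cover all $I$ by branches of this kind whose values $f(R)$ sum to at most 1.

\begin{lemma}\label{lem:free}
If $G$ has maximum degree at most $4$ and contains no $K_4$, then $\mis(G)\le w_{z_0}(G)$. The inequality is strict if $G$ is non-empty and $4$-regular.
\end{lemma}

The proof is in appendix \ref{app:free}.

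\begin{lemma}\label{lem:mis}
If $G$ has maximum degree at most $4$, then $\mis(G)\le w_{z_1}(G)$, with equality only if every component is $K_4$ or $K_5$.
\end{lemma}

\begin{proof}
Let $z=z_1$. Both sides are multiplicative over components, and $w_z(K_4)=4$, $w_z(K_5)=5$. By induction, it suffices to prove strict inequality when $G$ is connected, non-empty and neither $K_4$ nor $K_5$. If $G$ has no $K_4$, this follows from Lemma \ref{lem:free}, because $w_{z_0}(G)\le w_{z_1}(G)$ with equality only for 4-regular graphs.

Otherwise let $Q$ be a 4-clique. Suppose that $j$ of its vertices have a (necessarily unique) neighbour outside $Q$. Then $j\ge1$ and $f(Q)=z^{-j}/4$.

If $j\le3$, some vertex has closed neighbourhood $Q$, so every maximal independent set meets $Q$. By Bernoulli's inequality,
\[
\sum_{u\in Q}f(\Gamma[u])\le z^{-j}\,\frac{4-j+j\xi z}{4}\le\Big(\frac{3+\xi z}{4z}\Big)^j<0.99 .
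\]

If $j=4$, let $Q'$ be the set of outside neighbours, and let $n_1,\dots,n_t$ be their numbers of neighbours in $Q$. Then $\sum n_i=4$, and $t\ge2$ since $G\ne K_5$. If $u\in Q$ is adjacent to the $i$th vertex of $Q'$, then $f(\Gamma[u])\le z^{n_i-4}/5$. A maximal independent set that misses $Q$ contains $Q'$. This branch occurs only if $Q'$ is independent, and then $R=\Gamma[Q']$ has $|R|\ge4+t$ and $e(R)+\df(R)\ge6+4t$. As $\xi^5z^{10}=1/5$, five times the sum over all branches is at most
\[
\sum_{i=1}^t n_iz^{n_i-4}+(\xi z^4)^{t-1}.
\]
For $(n_i)=(1,1,1,1)$, $(2,1,1)$ and $(3,1)$, this is less than $4.93$, $4.96$ and $4.97$, respectively.

For $(n_i)=(2,2)$ there is a further saving. If $Q'$ has a neighbour outside $Q$, then $|R|\ge7$, and the bound becomes $4z^{-2}+\xi^2z^4<4.95$. If not, both vertices of $Q'$ have degree 2. Each $f(\Gamma[u])$ then gains a factor $z^2$, and the bound becomes $4+\xi z^4<4.66$. In every case the sum over the branches is less than 1.
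\end{proof}

The weight $w_{z_1}(G)$ equals $4^{N/4}$ for a cubic graph and $5^{N/5}$ for a 4-regular graph. This completes Theorem \ref{thm:up}(ii), and hence also part (i) for $d\le4$.

\subsection{Upper bound in degree at least 5}\label{sec:large}

Join two copies of $K_d$ by a perfect matching. The result is $d$-regular, with $2d$ vertices and $d(d-1)$ maximal independent sets. It violates \eqref{eq:sharp} for $k=1$ exactly when
\[
d(d-1)>\Big(1+\frac1d\Big)^d\Big(1+\frac2{d-1}\Big)^d .
\]
The right side is less than 19 for $d=5$, and less than $\frac75e^3<30$ for $d\ge6$. This proves Theorem \ref{thm:up}(iii).

For part (i), we return to Lemma \ref{lem:guess} with a simpler rule. Let $\gamma(i,j)$ be $0$ if $i\ge k$, be $1$ if $j\ge\ell$, and be $2/5$ otherwise. Put $\alpha=\ln\frac52$ and $\beta=\ln\frac53$. The number of earlier neighbours with the opposite strategy is uniform on $\{0,\dots,c\}$. So, in the ranges required by the lemma,
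\[
A(c)=\frac{\alpha\ell}{c+1},\qquad B(c)=\frac{\beta k}{c+1}.
\]
Define
\[
C_1=\frac{kA(\ell)+\ell B(k)}{k+\ell},\qquad
C_2=\frac{dA(\ell)+\ell B(d)}{d+\ell},\qquad
C=\max(C_1,C_2),\qquad \lambda=\frac{A(\ell)-C}{\ell}.
\]
Since $A(\ell)\ge B(k)\ge B(d)$, we have $\lambda\ge0$, and so $A(c)\le A(\ell)\le C+\lambda c$ for $c\ge\ell$. The condition $B(c)\le C-\lambda c$ is equivalent to $cA(\ell)+\ell B(c)\le(c+\ell)C$. It holds at $c=k$ and $c=d$ by the choice of $C$, and in between by convexity. Therefore $\NE(G)\le e^{CN}$. In appendix \ref{app:num} we show that
\begin{equation}\label{eq:num}
C<\frac1D\ln\binom{D}{\lfloor D/2\rfloor}\qquad\text{whenever }d\ge5\text{ and }\ell>7k/4 .
\end{equation}
This completes the proof of Theorem \ref{thm:up}.

\subsection{Lower bound for $k=1$}

For any $d\ge1$, we claim that a graph with $m$ edges and maximum degree at most $d$ has $\mis(G)\ge2^{m/d^2}$. This is clear if $m=0$. Otherwise take an edge $uv$. No independent set contains both ends, so
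\[
\mis(G)\ge\mis(G-\Gamma[u])+\mis(G-\Gamma[v]).
\]
Every edge meeting $\Gamma[u]$ meets $\Gamma(u)$, so there are at most $d^2$ such edges, and likewise for $v$. By induction each term is at least $2^{m/d^2-1}$, which proves the claim.

Taking $m=dN/2$ and noting that $\mis(K_{d,d})=2$ gives Theorem \ref{thm:low}(i). For $d=3$ this bound also follows from the theorem of \citet{JRS} that every cubic graph has an induced matching with at least $N/6$ edges.

\section{Discussion}

For an arbitrary cubic graph with $2n$ players, the two theorems give
\begin{align*}
2^{n/3}\le\NE(G)&\le2^{n} &&\text{if } y<x/2 \text{ or } y>2x,\\
1.015^{n}\le\NE(G)&\le6^{n/2} &&\text{if } x/2<y<2x .
\end{align*}
Three of these four bounds are attained. We do not claim that the constant $1.015$, or the one in Theorem \ref{thm:low}(iii), is close to optimal.

The rate $\varphi^n$ found by \citet{SM} lies strictly inside both ranges. The exponential growth they observed on the circular ladder is thus a consequence of its degree alone. Their other observation, that the rate does not depend on the payoffs, does not extend to all cubic graphs, since the largest rate changes from $2^n$ to $6^{n/2}$ between the two regimes.

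\section{Further study}

For $d=3$ and $k=2$, disjoint copies of $K_{3,3}$ have $2^{N/6}$ NE. We have not been able to decide whether this is the minimum.

We also do not know whether the number of NE is always exponential for $d=5$. On a bipartite 5-regular graph with $k=3$, exchanging the strategies on one side turns all but two of the NE into internal partitions. Even the existence of one internal partition in every large 5-regular graph is a recent result [\citet{LZ}].

Finally, it remains to find the extremal graphs for $d\ge5$ and $\ell>7k/4$, and to decide whether the bound of Theorem \ref{thm:up}(i) survives when different edges carry different games.

\appendix
\numberwithin{equation}{section}

\section{Graphs without $K_4$}\label{app:free}

We prove Lemma \ref{lem:free} by induction on the number of vertices, with $z=z_0$. Let $\delta$ be the minimum degree. Among the vertices of degree $\delta$, choose $v$ with $f(\Gamma[v])$ largest. List its neighbours $u_1,\dots,u_\delta$ by non-decreasing degree. Put $\epsilon_i=\deg u_i-\delta$, and let $\nu_i$ be the number of $j<i$ with $u_j$ not adjacent to $u_i$.

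A maximal independent set contains $v$ or has a first element in this list. So the branches
\[
R_0=\Gamma[v],\qquad R_i=\Gamma[u_i]\cup\{u_1,\dots,u_{i-1}\}\quad(1\le i\le\delta)
\]
cover all cases. We claim that
\begin{equation}\label{eq:branch}
f(R_0)=\frac{z^{-\sum_i(\nu_i+\epsilon_i)}}{w_z(K_{\delta+1})},\qquad
f(R_i)\le f(R_0)\,(\xi z)^{\nu_i}\xi^{\epsilon_i}.
\end{equation}
The equality follows from \eqref{eq:f}. If $\epsilon_i=0$, the inequality holds because $f(\Gamma[u_i])\le f(R_0)$ and each of the $\nu_i$ other vertices of $R_i$ is adjacent to $v$.

Suppose that $\epsilon_i\ge1$, so that $\delta\le3$. Let $L$ be the set of $u_j$ with $j>i$ that are not adjacent to $u_i$. We obtain $R_i$ from $R_0$ by deleting $L$ and adding the $\nu_i+\epsilon_i+|L|$ neighbours of $u_i$ outside $R_0$. Deleting $L$ multiplies $f$ by $(\xi z)^{-|L|}z^{-t}$, where $t$ is $\df(L)$ plus the number of edges inside $\Gamma(v)$ that meet $L$. We have $t\le1$:
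\begin{itemize}
\item If $\delta=3$, all vertices of $L$ have degree 4, and the only possible such edge joins the two neighbours of $v$ other than $u_i$.
\item If $\delta\le2$, then $L$ is empty or is one vertex of degree at least 3, and there is no such edge.
\end{itemize}
Hence $f(R_i)\le f(R_0)(\xi z)^{\nu_i+\epsilon_i}z^{-1}$, which implies \eqref{eq:branch}.

For $t_1,\dots,t_\delta\in[0,1]$, the Weierstrass product inequality gives $1+\sum t_i\le(\delta+1)\prod\frac{\delta+t_i}{\delta+1}$. Therefore
\begin{equation}\label{eq:prod}
\sum_{i=0}^{\delta}f(R_i)\le\frac{\delta+1}{w_z(K_{\delta+1})}\prod_{i=1}^{\delta}\phi_\delta(\nu_i,\epsilon_i),
\qquad
\phi_\delta(\nu,\epsilon)=\frac{\delta+(\xi z)^{\nu}\xi^{\epsilon}}{(\delta+1)\,z^{\nu+\epsilon}}.
\end{equation}
The prefactor is less than 1 for $\delta=0,1$, equal to 1 for $\delta=2,4$, and less than $1.011$ for $\delta=3$. Also $\phi_\delta(0,0)=1$.

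\begin{itemize}
\item Let $\delta\le2$. Then $m=\nu_i+\epsilon_i\le3$, and $\phi_\delta(\nu_i,\epsilon_i)\le z^{-m}(2+\xi^m)/3$. This function of $m$ is convex, equals 1 at $m=0$, and is less than $0.96$ at $m=3$. So \eqref{eq:prod} is at most 1.

\item Let $\delta=3$. The values of $\phi_3$ at $(0,1)$, $(1,0)$, $(1,1)$, $(2,0)$, $(2,1)$ are less than $0.991$, $0.982$, $0.984$, $0.977$, $0.987$, respectively. Some $\nu_i$ is positive because $G$ has no $K_4$. So \eqref{eq:prod} is less than $1.011\cdot0.987<1$.

\item Let $\delta=4$. All $\epsilon_i$ vanish, and we may order the neighbours freely. If $\Gamma(v)$ contains an edge, put one of its ends last. Then all $\nu_i\le2$, and some $\nu_i$ is positive. Since $\phi_4(1,0)<0.995$ and $\phi_4(2,0)<0.9997$, the sum is less than 1. Otherwise $(\nu_i)=(0,1,2,3)$, and \eqref{eq:branch} bounds the sum by
\[
\tfrac15z^{-6}\big(2+\xi z+(\xi z)^2+(\xi z)^3\big)<0.983 .
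\]
\end{itemize}
The sum is always at most 1, and it is less than 1 when $\delta=4$. This proves the lemma.

\section{The estimate when $d\ge5$ and $\ell>7k/4$}\label{app:num}

We prove \eqref{eq:num}. Here $D\ge6$ and $k<4D/11$. Fix $D$ and regard $k\in[1,4D/11]$ as a real variable, with $\ell=D-k$. Then $k<\ell$ and $\ell^2>D$, so
\[
D\,\frac{\partial C_1}{\partial k}=\alpha-\beta-\frac{\alpha(D+1)}{(\ell+1)^2}+\frac{\beta(D+1)}{(k+1)^2}
\ge(\alpha-\beta)\Big(1-\frac{D+1}{(\ell+1)^2}\Big)>0 .
\]
Both terms of
\[
C_2=\frac{\alpha d}{D+\ell+d/\ell}+\frac{\beta k\ell}{D(d+\ell)}
\]
also increase with $k$. So $C$ increases with $k$, and table \ref{tab:small} settles $6\le D\le13$.

\begin{table}[h]
\centering
\caption{The two sides of \eqref{eq:num} at the largest admissible integer $k$.}\label{tab:small}
\begin{tabular}{|l|cccccccc|}
\hline
$D$ & 6 & 7 & 8 & 9 & 10 & 11 & 12 & 13\\
$k$ & 2 & 2 & 2 & 3 & 3 & 3 & 4 & 4\\ \hline
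$C$, rounded up & .483 & .483 & .482 & .522 & .519 & .515 & .544 & .539\\
right side, rounded down & .499 & .507 & .531 & .537 & .552 & .557 & .569 & .572\\ \hline
\end{tabular}
\end{table}

For $D\ge14$ we evaluate at $k=4D/11$. There $d/(d+\ell)\le11/18$ and $A(\ell)\ge B(d)$, so
\[
C_1\le\frac{4\alpha}{11}\,\frac{D}{D+11/7}+\frac{7\beta}{11}\,\frac{D}{D+11/4},\qquad
C_2\le\frac{11\alpha}{18}\,\frac{D}{D+11/7}+\frac{14\beta}{99}.
\]
Multiply both bounds by $(D+2)/D$. The first becomes
\[
\frac{4\alpha+7\beta}{11}+\frac{12\alpha/77}{D+11/7}-\frac{21\beta/44}{D+11/4}<\frac{4\alpha+7\beta}{11}<0.66 .
\]
The second becomes a decreasing function of $D$, which is less than $0.66$ at $D=14$. Thus $C<0.66\,D/(D+2)$.

Wallis's inequality $\binom{2m}{m}\ge4^m/\sqrt{\pi(m+1/2)}$ gives $\binom{D}{\lfloor D/2\rfloor}\ge2^D/\sqrt{\pi(D+2)/2}$ for both parities of $D$. With $t=D+2\ge16$, we obtain
\[
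\ln\binom{D}{\lfloor D/2\rfloor}-DC>F(t):=(t-2)\ln2-\frac12\ln\frac{\pi t}2-0.66\,\frac{(t-2)^2}{t}.
\]
Now $F(16)>0.006$, and
\[
F'(t)=\ln2-0.66-\frac1{2t}+\frac{2.64}{t^2}\ge\ln2-0.66-\frac1{16\cdot2.64}>0 .
\]
Hence $F(t)>0$ for all $t\ge16$, and \eqref{eq:num} follows.

\end{document}
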